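# Last-Iterate Convergence in Stochastic Stackelberg Games

Claude

*Autonomous unpublished manuscript*

**Abstract—** We show that the softmax Stackelberg policy gradient algorithm converges in every finite general-sum stochastic Stackelberg game with an entropy regularized follower. The only change to the algorithm is a safeguard that acts finitely many times. From every initialization, the policies converge to a single pair at which the follower plays its best response and the leader satisfies the first-order optimality conditions over all stationary policies. We assume nothing about Hessians, boundedness of the iterates or isolation of equilibria, and constant step sizes are allowed. For almost every game and initialization, the limit is a strict local Stackelberg equilibrium, and we determine the asymptotic rate.

## I. Introduction

An equilibrium is a more convincing prediction when the players can reach it by simple learning rules. In a stochastic Stackelberg game, a leader commits to a policy in a Markov environment and a follower responds. A natural rule for these games is the Stackelberg policy gradient algorithm [21], which carries the implicit gradient dynamics of [6] over to policies.

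Das, Nortmann, Ratliff, Gupta and Mylvaganam [4, Theorem 1] proved that this algorithm converges to a stationary point of the leader's objective. They use square summable step sizes with vanishing ratio and make four further assumptions:

- the follower's Hessian is invertible at the best response;
- the implicit Jacobian is bounded on the whole parameter space;
- the iterates are bounded;
- the leader's limiting differential equation has no internally chain transitive sets other than isolated equilibria.

The second and third assumptions already fail in a $2\times2$ game (Remark 1). The third excludes every run in which the leader learns to abandon an action.

Work on bilevel reinforcement learning has since removed curvature assumptions on the follower and obtained finite-time guarantees [7], [11], [17], [18], [20], [22], [23]. These results bound a stationarity measure on average or at a selected iterate. They do not show that the policies converge, or that a limit is locally optimal. For a softmax leader, moreover, the gradient is small near every deterministic policy, including the worst one.

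In this paper, we remove all four assumptions of [4] and strengthen its conclusion. Theorem 1 gives convergence of the whole policy sequence in every game. At the limit the leader has no first-order profitable deviation, even toward an unused action. Theorem 2 gives generic local optimality and the asymptotic rate. As in [4], gradients are exact. We do not treat the sampled gradients that several of the works above allow.

The main difficulty is that the leader's parameters may diverge, and the Łojasiewicz argument for convergence then fails. The same obstruction appears for the Burg entropy in [3, Example 2]. Recent results give directional convergence and non-oscillation of gradient trajectories [5], [24], [25]. They concern exact gradient flows, whereas our dynamics are discrete and, because the follower lags, are not a gradient system.

We proceed by removing the leader's directions of escape one at a time. Each step adapts the characteristic exponents and the control function from the proof of Thom's gradient conjecture by Kurdyka, Mostowski and Parusiński [12]. Related ideas are the normalized margins of [10] and the successive projections of [19]. We also borrow three standard tools: joint analysis of the objective and the tracking error [9], conservation of the sum of the logits [1], and avoidance of unstable fixed points [13], [16].

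Section II describes the game and Section III the algorithm. Section IV studies the follower and derives a dissipation inequality. Section V contains the main results. The two appendices supply the convergence argument and the local analysis.

## II. Problem Formulation

*a) Game definition:* The game has a finite state set $S$, finite action sets $A_1$ (leader) and $A_2$ (follower), and a transition kernel $\mathbb P$. The rewards are $R_1,R_2:S\times A_1\times A_2\to[0,1]$, the discount factor is $\gamma\in[0,1)$, and the regularization weight $\lambda>0$ is arbitrary. As in the algorithm of [4], values are computed under an initial distribution $\mu$ with full support. We write $n=|A_1|$.

*b) Policies and value functions:* The leader's stationary policies form the polytope $X=\Delta(A_1)^S$. We index its coordinates by $i=(s,a)$ and call the coordinates with a common state a *block*. We write $i\sim j$ if $i$ and $j$ lie in the same block.

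Let $\sigma$ be the blockwise softmax map. The follower plays $y=\sigma(z)$. Adding a constant to a block does not change $y$, so we take $z$ in
$$E=\Big\{z\in\mathbb R^{S\times A_2}:\sum_b z(s,b)=0\ \text{ for all } s\Big\}.$$
All derivatives in $z$ are taken on $E$. The values are
$$V_1(x,z)=\mathbb E\sum_{k\ge0}\gamma^kR_1(s_k,a_k,b_k),$$
$$V_2(x,z)=\mathbb E\sum_{k\ge0}\gamma^k\big[R_2(s_k,a_k,b_k)-\lambda\log y(b_k|s_k)\big].$$
Each has the form $\mu^\top(\mathrm{Id}-\gamma\mathbb P_{x,y})^{-1}r_{x,y}$, so each is real analytic on a neighborhood of $X\times E$.

*c) Stackelberg equilibrium:* By Proposition 1 below, the follower has a unique best response $B(x)\in E$, which is analytic in $x$. The leader maximizes $\Phi(x)=V_1(x,B(x))$ over $X$. Define the advantages
$$\mathcal A_i(x)=\partial_i\Phi(x)-\sum_{j\sim i}x_j\partial_j\Phi(x).$$

We call $x$ a *first-order Stackelberg equilibrium* if $\mathcal A_i(x)\le0$ for all $i$. Equivalently, $\langle\nabla\Phi(x),x'-x\rangle\le0$ for all $x'\in X$. Vanishing of the softmax gradient is the weaker condition that $x_i\mathcal A_i(x)=0$ for all $i$.

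We call such a point a *nondegenerate local Stackelberg equilibrium* if two further conditions hold: $\mathcal A_i(x)<0$ whenever $x_i=0$, and $\nabla^2\Phi(x)$ is negative definite on the tangent space of the smallest face of $X$ containing $x$. These are second-order sufficient conditions, so $x$ is then a strict local maximizer of $\Phi$ on $X$.

## III. Proposed Algorithm

*a) Parameterization of the policies:* The leader plays $x=\sigma(\theta)$ with $\theta\in\mathbb R^{S\times A_1}$. The Jacobian of $\sigma$ is the block diagonal matrix $J(x)$ with blocks $\operatorname{diag}(x_s)-x_sx_s^\top$. It has norm at most one, and the triangle inequality gives
$$|J(x)u|_1\le\sum_{i\sim j}x_ix_j|u_i-u_j|\le2|J(x)u|_1.\tag{1}$$

*b) The gradient ascent algorithm:* Wherever the inverse exists, let
$$G=\nabla_xV_1-\nabla^2_{xz}V_2\,[\nabla_z^2V_2]^{-1}\nabla_zV_1 .$$
With $x_t=\sigma(\theta_t)$, the players update simultaneously:
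$$\theta_{t+1}=\theta_t+\alpha_tu_t,\qquad u_t=J(x_t)G(x_t,z_t),\tag{2}$$
$$z_{t+1}=z_t+\beta_td_t,\qquad d_t=\nabla_zV_2(x_t,z_t).\tag{3}$$
These are the updates (8) and (9) of [4]. Since the Hessian can be singular, we add one rule.

**Safeguard.** If $\nabla_z^2V_2(x_t,z_t)$ is singular or $|J(x_t)G(x_t,z_t)|>\sqrt{\beta_t/\alpha_t}$, the leader skips its update and sets $u_t=0$.

*Assumption 1:* The step sizes are positive, $\tau_t:=\sum_{k<t}\alpha_k\to\infty$, and for all large $t$,
$$\beta_t\le\kappa,\qquad\alpha_t\le\kappa\beta_t .$$

Here $\kappa\in(0,1)$ is a small constant that depends only on the game. The step sizes of [4] satisfy Assumption 1 for every $\kappa$, so they can be used without knowing it. Small constant step sizes with a small ratio are also covered.

*Remark 1:* Take one state, two actions for each player, $R_1=\mathbf 1\{a=1\}$ and $R_2=\mathbf 1\{a=b\}$. Let $x,y$ be the probabilities of the first actions, and let $\zeta=\log\frac y{1-y}$. Then
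$$(1-\gamma)\,\partial_\zeta^2V_2=y(1-y)\big[(1-2y)(2x-1-\lambda\zeta)-\lambda\big].$$
The bracket equals $-\lambda$ at the best response and tends to $+\infty$ as $\zeta\to\infty$. It therefore has a zero, while $(1-\gamma)\partial_x\partial_\zeta V_2=2y(1-y)>0$. So the implicit Jacobian is unbounded for every $\lambda$. Also $\Phi=x/(1-\gamma)$, so the leader's logits diverge. Thus Assumptions 3 and 4 of [4] both fail.

## IV. Properties of Best Response and Value Function

In this section, $c$ and $C$ denote positive constants that depend only on the game and may change from line to line.

For fixed $x$, the follower faces an entropy regularized MDP. Let $V(s)$ be the regularized value of $y$ from state $s$, and put $Q(s,b)=\mathbb E[R_2+\gamma V(s')\mid s,b]$. Both lie in $[0,\bar V]$, where $\bar V=(1+\lambda\log|A_2|)/(1-\gamma)$. Let
$$\nu(s)=\sum_k\gamma^k\Pr(s_k=s)\in[\mu(s),(1-\gamma)^{-1}].$$

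We use two known facts. The first is the policy gradient formula [15]:
$$\frac{\partial V_2}{\partial z(s,b)}=\nu(s)\,y(b|s)\big[Q(s,b)-V(s)-\lambda\log y(b|s)\big].\tag{4}$$
The second is that exactly one policy satisfies $\lambda\log y=Q-V$, and this policy maximizes $V(s)$ for every $s$ [8].

*Proposition 1:* For each $x\in X$, the function $V_2(x,\cdot)$ has a unique stationary point $B(x)\in E$. This point is its maximizer, and the Hessian there is negative definite. The maps $B$ and $\Phi$ extend analytically to a neighborhood of $X$, and $\nabla\Phi(x)=G(x,B(x))$.

*Proof:* Existence, uniqueness and optimality follow from the two facts above. At $z=B(x)$ every $V(s)$ is maximal, so $V$ and $Q$ have zero derivative in $z$. Differentiating (4) shows that the Hessian has blocks $-\lambda\nu(s)(\operatorname{diag}(y_s)-y_sy_s^\top)$. Hence it is negative definite on $E$.

By the implicit function theorem, $B$ is continuous, so its graph is compact. The analytic map $(x,z)\mapsto(x,\nabla_zV_2)$ is injective on this graph and a local diffeomorphism along it. It is therefore a diffeomorphism on a neighborhood of the graph, which gives the extension. The chain rule gives $\nabla\Phi$. ∎

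Let $L=1+\bar V/\lambda$. Fix a closed ball $Z\subset E$ containing $B(X)$ and every $z\in E$ whose entries are all at least $-L-1$. Define the tracking error and the follower's gap by
$$\psi=z-B(x),\qquad D(x,z)=V_2(x,B(x))-V_2(x,z).$$
On $X\times Z$ we have
$$c|\psi|\le|\nabla_zV_2|\le C|\psi|,\qquad c|\psi|^2\le D\le C|\psi|^2,\qquad|\nabla_xD|\le C|\psi|.\tag{5}$$
These bounds follow from Taylor's theorem near $\psi=0$, and from compactness and Proposition 1 elsewhere. Likewise, there is $r_0>0$ such that for $|\psi|\le r_0$ the Hessian is invertible and
$$|G(x,z)-\nabla\Phi(x)|\le C|\psi|.\tag{6}$$

*Lemma 1:* Let $\kappa$ be small enough. For every initialization and all large $t$, we have $z_t\in Z$ and $|\psi_t|\le r_0$, and the leader does not skip.

*Proof:* Suppose $z(s,b)\le-L$. The largest entry of each block is nonnegative, so $\log y(b|s)\le-L$. The bracket in (4) is then at least $\lambda$, whatever the leader does, and this entry increases.

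The gradient (4) is bounded on $X\times E$. Hence, for small $\kappa$ and large $t$,
$$z_{t+1}(s,b)\ge\min\{z_t(s,b),-L-1\}.$$
The block sums are zero, so $(z_t)$ is bounded and $(y_t)$ is bounded away from zero. An entry at or below $-L$ therefore grows by at least a fixed multiple of $\beta_t$. Since $\sum_t\beta_t=\infty$, all entries are eventually at least $-L-1$, and so $z_t\in Z$.

The safeguard gives $|x_{t+1}-x_t|\le\sqrt{\alpha_t\beta_t}\le\sqrt\kappa\,\beta_t$. Write $D_t=D(x_t,z_t)$. Smoothness and (5) give
$$D_{t+1}\le D_t-\tfrac12\beta_t|d_t|^2+C\sqrt\kappa\,\beta_t\le(1-c\beta_t)D_t+C\sqrt\kappa\,\beta_t .$$
Thus $\limsup_t D_t\le C\sqrt\kappa$. For small $\kappa$, this forces $|\psi_t|\le r_0$ eventually. Then (6) gives $|JG|\le C<\kappa^{-1/2}\le\sqrt{\beta_t/\alpha_t}$. ∎

Interpolate the iterates linearly, so that $\dot\theta=u_t$ and $\dot z=(\beta_t/\alpha_t)d_t$ on $(\tau_t,\tau_{t+1})$. Along this curve write $x=\sigma(\theta)$ and $J=J(x)$. Derivatives are always taken away from the break points. Define
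$$h(\theta,z)=D(\sigma(\theta),z)-\Phi(\sigma(\theta)).$$
For an orthogonal projection $P$ on $\mathbb R^{S\times A_1}$, put $P^\perp=\mathrm{Id}-P$ and
$$\mathcal D_P=-\langle P\nabla_\theta h,\dot\theta\rangle-\langle\nabla_zh,\dot z\rangle,\qquad N_P=|P\dot\theta|+|P\nabla_\theta h|+|\nabla_zh|+|d_t| .$$
In particular, $\mathcal D_{\mathrm{Id}}=-\dot h$. The next lemma shows that descent survives projection, up to the motion that the discarded directions cause in the policy.

*Lemma 2:* Let $\kappa$ be small enough. At all large times and for every $P$,
$$\mathcal D_P\ge cN_P^2-|JP^\perp\dot\theta|^2.\tag{7}$$

*Proof:* Fix a time in step $t$ and drop the index on $\alpha,\beta,d$. Let $p=|J\dot\theta|$ and $\varrho=\dot\theta+\nabla_\theta h$.

During the step, each $x_i$ changes by a bounded factor. By (1), the speed of $x$ is therefore at most $Cp$ throughout the step. Hence
$$|x-x_t|+|z-z_t|\le C(\alpha p+\beta|d|).$$
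Both $\nabla_\theta h=J(x)(\nabla_xD-\nabla\Phi)$ and $\nabla_zh=-\nabla_zV_2$ are Lipschitz in $(x,z)\in X\times Z$. At the start of the step, $|\varrho|\le C|d|$ by (5) and (6). It follows that
$$|\varrho|\le C(|d|+\alpha p),\qquad|\nabla_zh+d|\le C(\alpha p+\beta|d|).$$
The second bound yields
$$-\langle\nabla_zh,\dot z\rangle\ge\frac\beta\alpha(1-C\beta)|d|^2-C\beta p|d|\ge\frac{|d|^2}{2\kappa}-C\kappa(p^2+|d|^2).$$
So for small $\kappa$,
$$-\langle\nabla_zh,\dot z\rangle\ge|\varrho|^2+|\nabla_zh|^2+|d|^2-p^2/16 .$$

Next, $-\langle P\nabla_\theta h,\dot\theta\rangle\ge\frac12|P\dot\theta|^2-\frac12|\varrho|^2$ and $p^2\le2|P\dot\theta|^2+2|JP^\perp\dot\theta|^2$. Combining these bounds,
$$\mathcal D_P\ge\tfrac38|P\dot\theta|^2+\tfrac12|\varrho|^2+|\nabla_zh|^2+|d|^2-\tfrac18|JP^\perp\dot\theta|^2 .$$
Since $|P\nabla_\theta h|\le|P\dot\theta|+|\varrho|$, this proves (7). ∎

*Proposition 2:* If $\kappa$ is small enough for Lemmas 1 and 2, then $x_t$ converges for every initialization.

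The proof is in Appendix I.

## V. Convergence of Algorithm

**Theorem 1:** For every game of Section II there is $\kappa>0$ with the following property. Under Assumption 1 and from every initialization, the leader skips only finitely many updates and
$$(x_t,z_t)\to(x^*,B(x^*)),$$
where $x^*$ is a first-order Stackelberg equilibrium.

*Proof:* Lemma 1 gives the claim about skips, and Proposition 2 gives $x_t\to x^*$.

By (7) with $P=\mathrm{Id}$, the function $h$ is eventually nonincreasing along the curve. It is also bounded. So it converges, and $\sum_t\alpha_t|d_t|^2<\infty$. Hence $D_t=h(\theta_t,z_t)+\Phi(x_t)$ converges and $\liminf_t|d_t|=0$. By (5), $\psi_t\to0$, so $z_t\to B(x^*)$. Now (6) gives
$$u_{t,j}=x_{t,j}\big(\mathcal A_j(x^*)+o(1)\big)\quad\text{for all }j.\tag{8}$$

Suppose that $\mathcal A_i(x^*)>0$, and work in the block of $i$. The entries of $u_t$ in this block sum to zero, so $\sum_j\theta_{t,j}$ is constant. By (8), there are $T$ and $L'$ such that for $t\ge T$ we have $u_{t,i}>0$ and
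$$\theta_{t,j}\le\theta_{t,i}-L'\ \Longrightarrow\ |u_{t,j}|\le u_{t,i}/n .$$

Consider $\theta_{t,j}+\theta_{t,i}/n$ for $j\ne i$. If $\theta_{t,j}\le\theta_{t,i}-L'$, this quantity does not decrease at step $t$. Otherwise it exceeds $(1+1/n)\theta_{T,i}-L'$. Its increments are bounded, so it is bounded below.

Summing over $j\neq i$ shows that $-\theta_{t,i}/n$ is bounded below. So $\theta_{t,i}$ is bounded, and every logit of the block is bounded below. Their sum is constant, so they are all bounded. Then $x_{t,i}$ is bounded away from zero, and (8) together with $\tau_t\to\infty$ gives $\theta_{t,i}\to\infty$. This is a contradiction. ∎

**Theorem 2:** Fix all the data of the game except $R_1$. For Lebesgue almost every $R_1$ there is $\kappa>0$ such that the following holds for every step size sequence satisfying Assumption 1 and almost every initialization.

1) The limit $x^*$ is a nondegenerate local Stackelberg equilibrium.

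2) If $x^*$ has full support, then $|x_t-x^*|+|z_t-B(x^*)|=O(e^{-c\tau_t})$ for some $c>0$.

3) Otherwise this distance is $\Theta(1/\tau_t)$. If $x^*$ uses $n_s$ actions in state $s$, then
$$\lim_{t\to\infty}\tau_t\big(\Phi(x^*)-\Phi(x_t)\big)=\sum_{s\in S}\frac{n_s(n-n_s)}{n}.\tag{9}$$

The proof is in Appendix II.

*Remark 2:* Theorem 1 contains [4, Theorem 1]. Under the assumptions made there, $JG$ is bounded and $\beta_t/\alpha_t\to\infty$. A run without the safeguard therefore obeys it from some time on, and Theorem 1 applies to its tail. If the logits are bounded, then $x^*$ is interior, and the logits converge because their block sums are constant.

*Remark 3:* The order $1/t$ is known for softmax policy gradient with a single agent [15]. The constant in (9) depends on the rewards, the transitions, $\gamma$ and $\lambda$ only through the support sizes. The rates are asymptotic, and even with one agent the transient can be exponentially long [14].

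## Appendix I: Convergence of the Leader's Policy

In this appendix, constants may depend on the run.

Call a smooth function on $\mathbb R^{S\times A_1}\times Z$ *tame* if it is globally subanalytic [26] as a function of $((e^{\theta_i})_i,z)$. Sums and products of tame functions are tame, and $e^{\langle w,\theta\rangle}$ is tame for rational $w$. The function $h$ is tame, because $D-\Phi$ is analytic near the compact set $X\times Z$ and $\sigma$ is rational in the $e^{\theta_i}$.

### A. Gradients of tame functions

We use two results of Hironaka, in the form given in [2, Theorem 0.1 and Corollary 4.9].

- A compact subanalytic set is the image of a compact analytic manifold under an analytic map.
- An analytic function on a manifold that vanishes identically on no component becomes, after composition with a proper surjective analytic map from a manifold, locally a monomial times a nonvanishing function.

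*Lemma 3:* Let $g$ be tame, and put $\ell=-\log g$ on $\{g>0\}$. Let $P$ be an orthogonal projection with rational entries.

(a) There is $c>0$ such that $|\nabla\ell|\ge c$ whenever $\ell$ is large.

(b) For each $q$ in the range of $P$ there are $\delta,C>0$ such that, whenever $\ell$ is large and $|P\theta/\ell-q|\le\delta$,
$$|\langle q,\nabla_\theta\ell\rangle-1|\le C\big(|P^\perp\nabla_\theta\ell|+g^\delta|\nabla\ell|\big).$$

(c) There is a finite set $\mathcal Q$ of rational vectors with the following property. If $\ell\to\infty$, $P\theta/\ell\to q\ne0$ and $\nabla\ell\to(q/|q|^2,0)$ along a sequence of points, then $q\in\mathcal Q$.

*Proof:* We first find finitely many integer vectors $(f_j,m_j)$ and a constant $C$ such that every point of $\{g>0\}$ admits numbers $s_j\ge0$ with
$$\Big|(\theta,\ell)-\sum_js_j(f_j,m_j)\Big|\le C,\qquad|\langle f_j,\nabla_\theta\ell\rangle-m_j|\le Ce^{-s_j}(1+|\nabla\ell|).\tag{10}$$

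Apply $r\mapsto e^r/(1+e^r)$ to each coordinate of $(\theta,\ell)$, and call the results $p_k$. The points $(p,z)$ obtained in this way form a bounded subanalytic set $\Gamma$. Let $\Pi=\prod_kp_k(1-p_k)$. By continuity of $g$, we have $\Gamma=\bar\Gamma\cap\{\Pi\ne0\}$.

Apply the first result above to $\bar\Gamma$, discard the components on which $\Pi\equiv0$, and apply the second result to $\Pi$. We obtain an analytic map from a compact manifold into $\bar\Gamma$ whose image contains $\Gamma$. By unique factorization of analytic germs, each $p_k$ and each $1-p_k$ is locally a monomial times a nonvanishing function.

Cover the manifold by finitely many closed coordinate cubes $\{|\zeta_j|\le1\}$ on which these representations hold. On the part of a cube where $\Pi\neq0$, taking logarithms of $p_k/(1-p_k)$ gives
$$(\theta,\ell)=\sum_js_j(f_j,m_j)+b(\zeta),\qquad s_j=-\log|\zeta_j| .$$
Here $j$ runs over the variables in the monomial of $\Pi$, and $b$ and $z$ are analytic on the cube. This proves the first bound in (10). The second follows by applying $-\zeta_j\,\partial/\partial\zeta_j$ to the identity $\ell=\ell(\theta,z)$. Finally, pool the vectors of all the cubes, and set $s_j=0$ for those that come from other cubes.

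(a) By the first bound in (10), some $j$ with $m_j\ne0$ has $s_j\ge c\ell$. The second bound then gives $1\le C|\nabla\ell|+Cg^c$.

(b) For a set $K$ of indices, let $L_K=\operatorname{span}\{(Pf_j,m_j):j\in K\}$. Take $K=\{j:s_j\ge\delta\ell\}$. By (10), the distance from $(q,1)$ to $L_K$ is at most $C(\delta+1/\ell)$. There are finitely many such subspaces. So for small $\delta$ and large $\ell$,
$$(q,1)=\sum_{j\in K}c_j(Pf_j,m_j),$$
with coefficients that depend only on $q$ and $K$. Hence
$$\langle q,\nabla_\theta\ell\rangle-1=\sum_{j\in K}c_j\big(\langle f_j,\nabla_\theta\ell\rangle-m_j-\langle f_j,P^\perp\nabla_\theta\ell\rangle\big).$$
Now use (10) and (a).

(c) Pass to a subsequence on which the set $K$ from (b) is constant, and put $w=q/|q|^2$. Then $w\in\operatorname{span}\{Pf_j:j\in K\}$. In the limit, (10) gives $\langle Pf_j,w\rangle=m_j$ for $j\in K$. These rational linear conditions determine $w$ uniquely. So $w$ and $q=w/|w|^2$ are rational and depend only on $K$. ∎

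### B. Proof of Proposition 2

If $u_t=d_t=0$ for some large $t$, the iterates are constant from then on. Otherwise (7) gives $\dot h<0$ at all large times. We subtract a constant from $h$ so that $h\downarrow0$ along the curve.

A *stage* consists of a rational orthogonal projection $P$, a tame function $g$, and a set $I$ of coordinates that meets every block. With $\ell=-\log g$ and $v=P\dot\theta/\dot\ell$, we require the following along the curve at large times.

**(S1)** We have $g>0$, $g\to0$ and $\dot\ell>0$. Moreover, $(P\nabla_\theta h,\nabla_zh)=-\Lambda\,(P\nabla_\theta\ell,\nabla_z\ell)$ for some positive function $\Lambda$ of time.

**(S2)** Each vector in $\ker P$ is constant on the intersection of $I$ with each block. For $i\notin I$, we have $\log(1/x_i)/(1+|P\theta|)\to\infty$.

**(S3)** Whenever $|v|\ge g^{1/4}$,
$$|P^\perp\nabla_\theta\ell|\le g^{1/4},\qquad|JP^\perp\dot\theta|\le g^{1/4}\Lambda,\qquad\Lambda\dot\ell\ge(1-g^{1/4})\mathcal D_P .$$

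Taking $P=\mathrm{Id}$, $g=\Lambda=h$ and all coordinates in $I$ gives a stage. We show that, given any stage, either $x$ converges or there is a stage whose projection has smaller rank. This proves the proposition.

*Step 1: Size estimates.* Consider a large time with $|v|\ge g^{1/4}$. Lemma 3(a), (S1) and (S3) give
$$c\le|\nabla\ell|\le N_P/\Lambda+g^{1/4}.$$
Hence $N_P\ge c\Lambda$ and $|\nabla\ell|\le CN_P/\Lambda$. Then (7) and (S3) give $\Lambda\dot\ell\ge cN_P^2$. Since $|v|\dot\ell\le N_P$, we obtain $N_P\le C\Lambda/|v|$. Therefore
$$|\nabla\ell|\le C/|v|,\qquad c\Lambda\le\dot\ell\le C\Lambda/|v|^2.\tag{11}$$
In particular, $v$ is bounded at all large times. Consequently $\xi:=P\theta/\ell$ is bounded too.

*Step 2: Splitting off one direction.* Fix $q$ in the range of $P$ and a small $\varepsilon\in(0,1/4)$ depending on $q$. In this step we consider large times at which
$$|\xi-q|\le\varepsilon,\qquad|v|\ge g^\varepsilon.\tag{12}$$
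Lemma 3(b), (S3) and (11) give
$$|\langle q,\nabla_\theta\ell\rangle-1|\le C(g^{1/4}+g^{\delta-\varepsilon})\le g^\varepsilon.\tag{13}$$
So if $q=0$, there are no such times.

Let $q\ne0$, and put $w=q/|q|^2$ and $\tilde P=P-qw^\top$. In each block, keep those coordinates of $I$ at which $q$ attains its maximum over that part of $I$. Call the resulting set $\tilde I$. We claim that there is $\delta'>0$, depending only on $q$ and $I$, such that
$$x_i\le g^{\delta'}\quad\text{for }i\notin\tilde I.\tag{14}$$
For $i\notin I$, this follows from (S2), since $|P\theta|\ge|q|\ell/2$. For $i\in I\setminus\tilde I$, choose $j\in\tilde I$ in the same block. Then (S2) gives $\log x_i\le\theta_i-\theta_j=\ell(\xi_i-\xi_j)\le-\delta'\ell$.

By (1) and (14), $|Jq|\le Cg^{\delta'}$. By (11), $|P\dot\theta|\le Cg^{-\varepsilon}\Lambda$. For small $\varepsilon$ it follows that
$$|J\tilde P^\perp\dot\theta|\le(g^{1/4}+Cg^{\delta'-\varepsilon})\Lambda\le g^\varepsilon\Lambda.\tag{15}$$

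By (S1),
$$\mathcal D_P=\mathcal D_{\tilde P}+\Lambda\langle q,\nabla_\theta\ell\rangle\langle w,\dot\theta\rangle .$$
Divide by $\Lambda\dot\ell$, and use (S3), (13) and the boundedness of $v$. This gives
$$1-\langle w,v\rangle\ge\frac{\mathcal D_{\tilde P}}{\Lambda\dot\ell}-Cg^\varepsilon.\tag{16}$$
Now apply (7) to $\tilde P$, and use (15), $\dot\ell\ge c\Lambda$ and $N_{\tilde P}\ge|\tilde Pv|\dot\ell$. We obtain
$$1-\langle w,v\rangle\ge\frac{cN_{\tilde P}^2}{\Lambda\dot\ell}-Cg^\varepsilon\ge c'|\tilde Pv|^2-Cg^\varepsilon.\tag{17}$$

*Step 3: The vector $\xi$ converges to a point of $\mathcal Q\cup\{0\}$.* Suppose that $(\xi,v)\to(q,v^*)$ along a sequence of times tending to infinity, where $q\notin\mathcal Q\cup\{0\}$. We claim that $\langle q,v^*-q\rangle<0$.

If not, then $\langle w,v^*\rangle\ge1$. So $v^*\ne0$, (12) holds along the sequence, and (11) gives $\dot\ell\le C\Lambda$. Then (17) forces $N_{\tilde P}/\Lambda\to0$. By (S1), both $\tilde P\nabla_\theta\ell$ and $\nabla_z\ell$ tend to zero. Together with (S3) and (13), this gives $\nabla\ell\to(w,0)$. Lemma 3(c) yields $q\in\mathcal Q$, a contradiction.

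Use $\log\ell$ as the time variable. Then $d\xi/d\log\ell=v-\xi$ is bounded. By the claim and compactness, for each neighborhood $U$ of $\mathcal Q\cup\{0\}$ there is $c_U>0$ such that
$$\frac{d|\xi|^2}{d\log\ell}\le-c_U\quad\text{at all large times with }\xi\notin U .$$
Thus $|\xi|$ eventually cannot cross upward any given level outside the finite set $\{|q|:q\in\mathcal Q\}\cup\{0\}$. Hence $|\xi|$ converges.

Suppose that $\xi$ had a limit point outside $\mathcal Q\cup\{0\}$. Its speed is bounded, so it would stay near that point on arbitrarily late intervals of a fixed length. On each of these, $|\xi|^2$ would drop by a fixed amount, which is impossible. So the limit set of $\xi$ lies in the finite set $\mathcal Q\cup\{0\}$. It is connected, and hence a single point $q$.

*Step 4: The case $q=0$.* By Step 2, $|v|<g^\varepsilon$ at all large times. So a tail of the curve $P\theta$ has length at most $\int^\infty e^{-\varepsilon\ell}\,d\ell<\infty$, and $P\theta$ converges. By (S2), $\theta_i-\theta_j$ converges for $i\sim j$ in $I$, and $x_i\to0$ for $i\notin I$. Hence $x$ converges.

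*Step 5: The case $q\ne0$.* Now $w$ and $\tilde P$ are rational, and $\langle w,\theta\rangle/\ell\to1$. Fix a rational $\eta\in(0,\varepsilon/2)$ and define
$$K=g\,\big(e^{\langle w,\theta\rangle}+e^{(1-\eta)\langle w,\theta\rangle}\big),\qquad\omega=\frac{\eta}{1+e^{\eta\langle w,\theta\rangle}} .$$
The function $K$ is tame. Along the curve, $K=g^{o(1)}$ and $\omega=g^{\eta+o(1)}$, so eventually $g^\varepsilon\le\omega^2$.

Differentiation gives $-\nabla\log K=\nabla\ell-(1-\omega)(w,0)$. Hence $-\dot K/K=F\dot\ell$, where
$$F=(1-\omega)(1-\langle w,v\rangle)+\omega .$$
If $|v|<g^\varepsilon$, then $F\ge1/2$. Otherwise (17) applies. In both cases,
$$F\ge c\,(|\tilde Pv|^2+\omega)>0.\tag{18}$$
So $K$ decreases to a limit $K_\infty\ge0$.

Put $\tilde g=K-K_\infty$ and $r=K/\tilde g$, so that $1\le r\le C/\tilde g$. We verify that $(\tilde P,\tilde g,\tilde I)$ is a stage. Its associated quantities satisfy
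$$\nabla\tilde\ell=r\big(\nabla\ell-(1-\omega)(w,0)\big),\qquad\dot{\tilde\ell}=rF\dot\ell,\qquad\tilde v=\frac{\tilde Pv}{rF}.$$
Thus (S1) holds with $\tilde\Lambda=\Lambda/r$. Property (S2) follows from $\ker\tilde P=\ker P+\mathbb Rq$, the definition of $\tilde I$, the bound (14), and $|\tilde P\theta|=o(\ell)$.

For (S3), take a large time with $|\tilde v|\ge\tilde g^{1/4}$. We first show that
$$\omega\le C\tilde g^{3/2},\qquad\text{and hence}\qquad g^\varepsilon\le C\tilde g^3.\tag{19}$$
If $K_\infty=0$, this holds because $\tilde g=g^{o(1)}$. If $K_\infty>0$, then $r\ge K_\infty/\tilde g$, and (18) gives $F\ge c|\tilde Pv|\sqrt\omega$. So $\tilde g^{1/4}\le|\tilde v|\le C\tilde g/\sqrt\omega$, which gives (19).

Next, $|v|\ge g^\varepsilon$, since otherwise $|\tilde v|\le2g^\varepsilon\le C\tilde g^3<\tilde g^{1/4}$. So (12) holds. From the old (S3) and from (13), (15), (16) and (19), we obtain
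$$|\tilde P^\perp\nabla_\theta\tilde\ell|\le Cr(g^\varepsilon+\omega)\le C\tilde g^{1/2},$$
$$|J\tilde P^\perp\dot\theta|\le g^\varepsilon r\tilde\Lambda\le C\tilde g^2\tilde\Lambda,$$
$$\tilde\Lambda\dot{\tilde\ell}=F\Lambda\dot\ell\ge(1-\omega)\mathcal D_{\tilde P}+(\omega-Cg^\varepsilon)\Lambda\dot\ell\ge(1-\omega)\mathcal D_{\tilde P}.$$
Since $\tilde\Lambda\dot{\tilde\ell}>0$ and $\omega\le\tilde g^{1/4}$, these bounds imply (S3) for the new stage. The rank of $\tilde P$ is one less than that of $P$, which completes the proof. ∎

## Appendix II: Local Optimality and Rates

We prove Theorem 2.

*a) Generic nondegeneracy:* We have $\Phi(x)=\langle R_1,m(x)\rangle$, where $m(x)(s,a,b)=\nu(s)x(s,a)y(b|s)$ is evaluated at the best response. The map $m$ does not depend on $R_1$. On the affine hull of $X$, near $X$, it has the smooth left inverse
$$x(s,a)=\frac{\sum_bm(s,a,b)}{\sum_{a',b}m(s,a',b)} .$$
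So its derivative is injective on the tangent space $T_X$ of $X$. Equivalently, the linear map $R_1\mapsto d\Phi(x)|_{T_X}$ is onto.

For faces $F\subseteq F'$ of $X$, consider the map $(x,R_1)\mapsto d\Phi(x)|_{T_{F'}}$, with $x$ in the relative interior of $F$. It is a submersion. By the parametric form of Sard's theorem, for almost every $R_1$ zero is a regular value of each resulting map of $x$.

For $F'=F$, this says that the critical points of $\Phi$ on each face have nonsingular Hessian on that face. For $F'\ne F$, a dimension count shows that the map has no zeros. So at a first-order equilibrium, $\mathcal A_i<0$ whenever $x_i=0$. The first-order equilibria are isolated within each face and form a bounded subanalytic set, so there are finitely many.

Fix such an $R_1$. We may now choose $\kappa$ separately for each first-order equilibrium $x^*$ and take the minimum.

*b) Linearization:* Let $T$ be the tangent space of the smallest face containing $x^*$. Let $M$ be the derivative of $x\mapsto J(x)^2\nabla\Phi(x)$ at $x^*$, acting on $T_X$.

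If $x_i^*=0$, the $i$th component of this map is $x_i$ times a function that vanishes at $x^*$. So $M$ maps $T_X$ into $T$. Also $J(x)\nabla\Phi(x^*)=0$ for all $x$ in the face, so $M=J(x^*)^2\nabla^2\Phi(x^*)$ on $T$. The symmetric matrix $J(x^*)$ has range $T$ and is positive definite there. Hence $M|_T$ has real eigenvalues, with the same signs as those of the Hessian on $T$. The other eigenvalues of $M$ are zero.

Use the coordinates $(x,\psi)$ on the convex set
$$U_r=\{(x,\psi)\in X\times E:|x-x^*|+|\psi|\le r\}.$$
For small $r$ and large $t$, the safeguard is inactive there. With $u=JG$, one step is
$$x_i'=\frac{x_ie^{\alpha u_i}}{\sum_{j\sim i}x_je^{\alpha u_j}},\qquad\psi'=\psi+\beta\nabla_zV_2(x,B(x)+\psi)-\big(B(x')-B(x)\big).$$
Here $u=O(r)$. The derivative of $\nabla_zV_2(x,B(x)+\psi)$ is $O(r)$ in $x$ and uniformly negative definite in $\psi$. The derivative of $B(x')-B(x)$ is $O(\alpha)$. So for small $r$ and $\kappa$, the difference $(\delta x,\delta\psi)$ of two points of $U_r$ evolves according to
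$$\begin{aligned}|\delta x'-(\mathrm{Id}+\alpha M)\delta x|&\le C\alpha\,(r|\delta x|+|\delta\psi|),\\ |\delta\psi'|&\le(1-c\beta)|\delta\psi|+C\beta(r+\kappa)|\delta x|.\end{aligned}\tag{20}$$
The constants depend only on the game.

*c) Saddles are avoided:* Suppose that the Hessian on $T$ is not negative definite. Split $T_X=T^+\oplus T^-$ into the invariant subspaces of $M$ for its positive and its nonpositive eigenvalues. Then $T^+\neq\{0\}$. We can choose Euclidean norms on these subspaces and $a>0$ such that, for small $\alpha$, the map $\mathrm{Id}+\alpha M$ multiplies norms by at least $1+4a\alpha$ on $T^+$ and by at most $1+2a\alpha$ on $T^-$.

Write $\delta x=p^++p^-$, and consider the cone
$$|p^-|\le|p^+|,\qquad|\delta\psi|\le\chi|p^+| .$$
Choose $\chi$ small, and then $r$ and $\kappa$ small. In the cone, each component of the first error in (20) is then at most $a\alpha|p^+|$, and $|\delta\psi'|\le\chi|p^+|$. So the cone is preserved, and $|p^+|$ grows by a factor of at least $1+3a\alpha$ at each step.

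Since $\tau_t\to\infty$, two distinct orbits whose difference lies in the cone cannot both remain in $U_r$. For each large $t$, consider the closed set of points whose orbit from time $t$ stays in $U_r$. It meets each translate of $T^+\times\{0\}$ at most once, so it is null by Fubini's theorem. Its preimage under the submersion $(\theta,z)\mapsto(x,\psi)$ is also null.

It remains to show that each earlier step pulls null sets back to null sets. A step applies one of two maps, according to whether the leader skips. Their Jacobian determinants are quotients of analytic functions on the connected space $\mathbb R^{S\times A_1}\times E$. It suffices to show that neither vanishes identically, because each map is then a local diffeomorphism off a null set.

Fix a vertex $\bar x$ of $X$. The Hessian $H(z)=\nabla_z^2V_2(\bar x,z)$ is invertible at $B(\bar x)$. It tends to zero along any ray with a unique largest entry in each block. By analyticity, there is a $z$ at which both $H(z)$ and $\mathrm{Id}+\beta H(z)$ are invertible. As $\sigma(\theta)\to\bar x$, the matrix $J$ and its derivatives in $\theta$ tend to zero. So both Jacobian determinants at $(\theta,z)$ tend to $\det(\mathrm{Id}+\beta H(z))\ne0$.

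Taking the union over $t$ and over the finitely many saddles, and using Theorem 1, proves part 1).

*d) Unused actions:* Let the run converge to a nondegenerate local equilibrium $x^*$. Work in a block with $n_s<n$, and put $\Sigma_t=\sum_je^{\theta_{t,j}}$. For each unused action $i$, let $\varpi_{t,i}=|\mathcal A_i(x^*)|\,x_{t,i}$. By (8), $u_{t,i}=-\varpi_{t,i}(1+o(1))$, and so
$$e^{-\theta_{t+1,i}}-e^{-\theta_{t,i}}=|\mathcal A_i(x^*)|\,\frac{\alpha_t}{\Sigma_t}\,(1+o(1)).$$

The series $\sum_t\alpha_t/\Sigma_t$ diverges. Otherwise the unused logits would converge. The block sum is constant and the differences of used logits converge, so all logits would converge, contradicting $x_{t,i}\to0$. Summing the last display therefore gives $\varpi_{t,i}/\varpi_{t,j}\to1$ for any two unused actions $i,j$.

Let $\bar\theta_t$ be the mean of the $n_s$ used logits, and put $Y_t=e^{\bar\theta_t-\theta_{t,i}}$. Then $Y_t\varpi_{t,i}$ tends to some $b>0$. By conservation of the block sum, the increment of $\log Y_t$ is
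$$\alpha_t\varpi_{t,i}\Big(1+\frac{n-n_s}{n_s}+o(1)\Big).$$
So $Y_{t+1}-Y_t=\alpha_t(bn/n_s+o(1))$. Summing gives $Y_t/\tau_t\to bn/n_s$, and therefore
$$\tau_t\varpi_{t,i}\to n_s/n.\tag{21}$$

*e) The remaining coordinates:* Now $M|_T$ has negative eigenvalues, so $T_X=T\oplus\ker M$. Let $p_t$ be the component of $x_t-x^*$ in $T$. The other component is determined by the unused coordinates. It is therefore $O(\phi_t)$, where $\phi_t$ is the sum of those coordinates of $x_t$.

Choose a norm on $T$ in which $\mathrm{Id}+\alpha M$ contracts by the factor $1-c\alpha$. Apply (20) to the run and the fixed point $(x^*,0)$, and set $W_t=\max\{|p_t|,|\psi_t|/\chi\}$. Choosing $\chi$ small, and then $r$ and $\kappa$ small, gives for large $t$
$$|p_{t+1}|\le(1-c\alpha_t)W_t+C\alpha_t\phi_t,\qquad|\psi_{t+1}|/\chi\le(1-c\beta_t)W_t+C\beta_t\phi_t .$$
Separate the cases $W_t\ge2C\phi_t/c$ and $W_t<2C\phi_t/c$, and use $\alpha_t\le\beta_t$. This yields
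$$W_{t+1}\le\max\{(1-c\alpha_t/2)W_t,\ C'\phi_t\}.$$

If $x^*$ has full support, then $\phi_t=0$, and part 2) follows.

Otherwise, (21) gives $\phi_t=\Theta(1/\tau_t)$. For large $t$ we have $(1-c\alpha_t/2)\tau_{t+1}\le\tau_t$, so $\tau_tW_t$ is bounded. The distance to the limit is therefore $\Theta(1/\tau_t)$. Finally, Taylor's theorem gives
$$\Phi(x^*)-\Phi(x_t)=\sum_{i:\,x_i^*=0}\varpi_{t,i}+O(\tau_t^{-2}),$$
and (21) yields (9). ∎
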